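# Exact convergence rates of a full-Newton step interior point algorithm for convex quadratic optimization with a large barrier update

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the full-Newton step algorithm of Zaoui, Benterki and Khelladi for convex quadratic programming when its update parameter is a constant larger than 1/2. We prove that every run which stays strictly feasible and bounded away from the pole of the search direction converges to a maximally complementary solution. The ratio of successive duality gaps tends to 1/2 if the problem has a strictly complementary solution, and to 9/16 otherwise. No neighborhood of the central path and no nondegeneracy is assumed. Such runs exist for every problem with an interior point, and neither the threshold 1/2 nor the condition on the pole can be dropped. For primal-dual affine scaling with a fixed step length in (0,1), the same proof gives maximal complementarity and exact rates under the sole assumption that the iterates stay strictly feasible.

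**Subject Classification:** *90C20, 90C51.*

**Keywords:** *Convex quadratic programming, Full-Newton step, Primal-dual affine scaling, Maximal complementarity, Rate of convergence.*

## 1. Introduction

Full-Newton step interior-point methods (IPMs) are usually analyzed for a small barrier update, which keeps the iterates near the central path. They are often tested with a much larger one. The recent work of Lee and Yun [11] shows how far apart the two choices can be.

Many search directions for these methods come from the algebraic equivalent transformation of Darvay [4], which Achache [1] carried over to convex quadratic programming (CQP). Darvay and Takács [5] transformed instead the centering equation of Zhang and Xu [21]; see [10] for an extension. Zaoui, Benterki and Khelladi [20] adapted the direction of [5] to CQP and proved polynomial complexity for the update parameter $\vartheta=1/(12\sqrt n)$. Their experiments favor $\vartheta=0.9$, and they contain a curious feature. In Tables 4–6 of [20], every run with $\vartheta>1/2$ takes exactly 20 iterations, whatever $\vartheta$ and the initial barrier parameter are. This raises our question: *when $\vartheta>1/2$, what determines the speed of the algorithm, and what do its iterates converge to?*

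The classical answers to such questions rest on the centrality condition
$$\inf_k\ \frac{\min_i x_i^kw_i^k}{(x^k)^Tw^k}>0. \tag{1}$$
Under (1), Güler and Ye [8] showed that limit points are maximally complementary. Convergence of well-centered iterates was studied in [2, 18]. Without strict complementarity, Monteiro and Wright [15] proved that a class of Newton IPMs converges at best linearly, and El-Bakry, Tapia and Zhang [6] found the exact factor $1/4$ for step lengths tending to one. Stoer and Wechs [16] and Sturm [17] described the underlying square-root behavior of weighted paths.

For $\vartheta>1/2$, the algorithm of [20] turns into a perturbation of the primal-dual affine scaling method of Monteiro, Adler and Resende [14], with step length $1/2$. This method does no centering, and the analysis in [14] uses a short step that depends on the final accuracy. For *primal* affine scaling in linear programming, a theory without neighborhoods is due to Tsuchiya and Muramatsu [19]. For a Dikin-type primal-dual method, there is evidence of chaos at long steps [3].

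We answer the question for every run that stays strictly feasible and bounded away from the pole of the direction. Each variable is asymptotic to a positive constant times $1$, $(3/4)^k$ or $(1/2)^k$, according to its place in the optimal partition. In particular, (1) is false whenever some, but not all, indices violate strict complementarity. For the method of [14] with any fixed step length in $(0,1)$, the corresponding conclusion follows from strict feasibility alone. To our knowledge this is new even for linear programming. The results are asymptotic: we claim neither feasibility from every starting point nor a polynomial bound.

Section 2 states the problem. Section 3 recalls the direction and defines the sequences that we analyze. Section 4 proves the main theorem and examines its hypotheses. Section 5 compares the results with the experiments of [20], and Section 6 concludes.

## 2. The problem statement

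We consider the pair
$$\min\left\{\tfrac12x^TGx+r^Tx:\ Mx=b,\ x\ge0\right\}, \tag{CQP}$$
$$\max\left\{b^T\lambda-\tfrac12x^TGx:\ M^T\lambda-Gx+w=r,\ w\ge0\right\}, \tag{CQD}$$
where $G$ is symmetric positive semidefinite and $M\in\mathbb R^{m\times n}$ has rank $m$. Operations on vectors are coordinatewise, and $e$ is the all-one vector. The letter $C$ denotes positive constants independent of the iteration number.

Let $\mathcal F$ be the affine space of all $z=(x,w)$ that satisfy the two linear systems for some $\lambda$, and let $\mathcal L$ be its direction space. Then $\dim\mathcal L=n$, and
$$x^T\tilde w=\tilde x^Tw=x^TG\tilde x,\qquad x^Tw\ge0\qquad(z,\tilde z\in\mathcal L). \tag{2}$$
A point of $\mathcal F$ is feasible if $z\ge0$ and strictly feasible if $z>0$. We assume that a strictly feasible point exists. The optimal set $\mathcal F^*=\{z\in\mathcal F:z\ge0,\ x^Tw=0\}$ is then nonempty, convex and bounded.

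Let $B$ (respectively $N$) be the set of indices $i$ such that $x_i>0$ (respectively $w_i>0$) somewhere on $\mathcal F^*$, and let $J$ contain the remaining indices. This is the optimal partition. We collect the large and the small coordinates in
$$z_L=(x_B,w_N),\qquad z_S=(w_B,x_N).$$
A solution is *maximally complementary* if $z_L>0$. A strictly complementary solution exists exactly when $J=\emptyset$. Fix a maximally complementary solution $z^\circ$ and put $\ell(z)=(z_L^\circ)^Tz_S$. The following lemma is a form of the error bound of [12].

**Lemma 2.1:** *Let $z,\tilde z$ be feasible, with $x^Tw\le1$. Then, with constants depending only on the problem,*
$$\|z_S\|\le C\ell(z),\qquad \operatorname{dist}(z,\mathcal F^*)\le C\sqrt{x^Tw},\qquad z_L^T\tilde z_S=\ell(\tilde z)\big(1+O(\sqrt{x^Tw})\big).$$

**Proof:** The first bound holds because $z_L^\circ>0$. For every feasible $z$ and every $z^*\in\mathcal F^*$, (2) gives
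$$x^Tw=(z_L^*)^Tz_S+(x-x^*)^TG(x-x^*).$$
Taking $z\in\mathcal F^*$ shows that $Gx^*$ is constant on $\mathcal F^*$. Hence $(z_L^*)^Tz_S=\ell(z)$ for all $z^*\in\mathcal F^*$, and
$$\mathcal F^*=\{z\in\mathcal F:\ z\ge0,\ z_S=0,\ Gx=Gx^\circ\}.$$
By Hoffman's theorem [9], the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. This gives the second bound. For the third, let $z^*$ be the solution nearest to $z$ and write $z_L^T\tilde z_S=\ell(\tilde z)+(z_L-z_L^*)^T\tilde z_S$. ∎

## 3. The search direction for a large update

Let $\eta>0$ and $v=\sqrt{xw/\eta}$. The direction of [5, 20] is the Newton direction for $\varphi(v^2)=\varphi(v)$ with $\varphi(t)=t^2$. It is the unique $(\Delta x,\Delta w)\in\mathcal L$ such that
$$\frac{\Delta x}{x}+\frac{\Delta w}{w}=h(v^2),\qquad h(t)=\frac{1-t}{2t-1}=-\frac12+\frac1{4t-2}. \tag{3}$$
It is used for $v>e/\sqrt2$, that is, to the right of the pole of $h$. In Figure 1, $\eta_k$ is the barrier parameter used in step $k$, and $\eta_0>0$ is arbitrary.

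> **Input:** a strictly feasible $z^0$; $\eta_0>0$; $0<\vartheta<1$; $\varepsilon>0$; $k=0$.
>
> **while** $(x^k)^Tw^k\ge\varepsilon$ **do**
>
> - solve (3) at $z^k$ with $v^k=\sqrt{x^kw^k/\eta_k}$;
> - set $z^{k+1}=z^k+(\Delta x,\Delta w)$ and $\eta_{k+1}=(1-\vartheta)\eta_k$;
> - increase $k$ by one.
>
> **end while**

**Figure 1.** The full-Newton step algorithm

For the asymptotic analysis we switch off the stopping test. A run is *infinite* if $z^k>0$ and $v^k>e/\sqrt2$ for all $k$. It is *separated* if, in addition, $\inf_{i,k}v_i^k>1/\sqrt2$. Separation does not bound the ratios between the products $x_i^kw_i^k$, because $\eta_k$ may be exponentially smaller than the duality gap.

We treat a wider class of sequences. Fix $0<\alpha<1$ and put
$$\beta=1-\alpha,\qquad\chi=1-\frac\alpha2,\qquad\text{so that}\quad 1+\beta=2\chi\quad\text{and}\quad\beta<\chi^2.$$
A superscript $k$ is an exponent on a Greek letter and an iteration index on a Latin letter. Write
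$$u^k=x^kw^k,\qquad p^k=\frac{x^{k+1}}{x^k},\qquad q^k=\frac{w^{k+1}}{w^k}.$$

**Definition 3.1:** An infinite sequence of strictly feasible points is *$\alpha$-saturated* if there are constants $\eta_0\ge0$, $0<\gamma<\beta$, $\frac12<\kappa\le1$ and $C$ such that, with $\eta_k=\eta_0\gamma^k$, for all $i$ and $k$,
$$p_i^k+q_i^k=2\chi+f_i^k,\qquad 0\le f_i^k\le C\left(\frac{\eta_k}{u_i^k}\right)^{\kappa},\qquad \eta_k\le Cu_i^k. \tag{4}$$

The following sequences are saturated.

**(a)** A separated run of Figure 1 with $\vartheta>\frac12$. By (3), we may take $\alpha=\frac12$, $\gamma=1-\vartheta$ and $\kappa=1$.

**(b)** An infinite strictly feasible run of primal-dual affine scaling, $w\Delta x+x\Delta w=-\alpha\,xw$. Take $\eta_0=0$. Here $\alpha$ is the step length itself, not a fraction of the distance to the boundary.

**(c)** An infinite strictly feasible full-step run for $\varphi(t)=t^\nu$, with $\nu>1$ and $\vartheta>1/\nu=\alpha$, in either of two forms. For $\varphi(v^2)=\varphi(v)$ we have $f_i=1/(\nu(2v_i^\nu-1))$, and we require $\inf v_i^k>2^{-1/\nu}$. For Darvay's equation $\varphi(v^2)=\varphi(e)$ we have $f_i=v_i^{-2\nu}/\nu$, and we require $\inf v_i^k>0$.

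In a saturated sequence, $f^k$, $p^k$ and $q^k$ are bounded. Summing the identity $u^{k+1}=u^k(p^k+q^k-e)+\Delta x\Delta w$ over the coordinates and using (2), we also get
$$(x^{k+1})^Tw^{k+1}\ge\beta\,(x^k)^Tw^k+(u^k)^Tf^k. \tag{5}$$

## 4. Convergence analysis

Until Theorem 4.1 is proved, $(z^k)$ is a fixed $\alpha$-saturated sequence, and constants may depend on it. Define
$$(\pi_i,\psi_i)=\begin{cases}(1,\beta),&i\in B,\\(\beta,1),&i\in N,\\(\chi,\chi),&i\in J,\end{cases}\qquad \omega_i=\sqrt{\frac{\pi_i\psi_i}{\beta}}\ge1,\qquad\sigma=\sqrt{\max\{\chi,\gamma/\beta\}}<1.$$
Note that $\pi_i+\psi_i=2\chi$.

We first show that each pair $(x_i^k,w_i^k)$ either has the rates $(\pi_i,\psi_i)$ or has a product that collapses exponentially faster. The main work is to exclude collapse. For this we approximate the noncollapsing pairs by convergent series of real exponentials. We then show that, when driven by such series, the collapsing products would decay more slowly than their own asymptotic rate.

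### 4.1 *Two kinds of indices*

**Lemma 4.1:** *For every $i$, $x_i^k=O(\pi_i^k)$ and $w_i^k=O(\psi_i^k)$.*

**Proof:** Suppose that $s_k\ge0$, $\tau>\gamma$ and
$$s_{k+1}\le\tau\big(1+O(\chi^k)\big)s_k+O(\gamma^{\kappa k}s_k^{1-\kappa}). \tag{6}$$
Then $1+s_k/\tau^k$ grows in step $k$ by a factor of at most $1+O(\chi^k+(\gamma/\tau)^{\kappa k})$. Hence $s_k=O(\tau^k)$.

Since $p_i^kq_i^k\le(\chi+f_i^k/2)^2$, the sequence $u_i^k$ satisfies (6) with $\tau=\chi^2$. By Lemma 2.1, $\operatorname{dist}(z^k,\mathcal F^*)=O(\chi^k)$. This proves the claim for $z_L$ and for $i\in J$. Next,
$$(z_L^{k+1})^Tz_S^k+(z_L^k)^Tz_S^{k+1}=2\chi\,(z_L^k)^Tz_S^k+\sum_{i\notin J}u_i^kf_i^k.$$
By Lemma 2.1 and (4), $\ell(z^k)$ therefore satisfies (6) with $\tau=2\chi-1=\beta$. Thus $z_S^k=O(\beta^k)$. ∎

**Lemma 4.2:** *The indices split into two sets $H$ and $T$ as follows. For $i\in T$, $u_i^k=O(\beta^k\sigma^{2k})$. For $i\in H$, there are $a_i,a_i'>0$ such that*
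$$x_i^k=a_i\pi_i^k(1+y_{i,1}^k),\qquad w_i^k=a_i'\psi_i^k(1+y_{i,2}^k),\qquad |y_{i,1}^k|+|y_{i,2}^k|=O\big((\sigma/\omega_i)^k\big). \tag{7}$$

**Proof:** Lemmas 2.1 and 4.1 give
$$\sum_{i\notin J}u_i^k(p_i^k-\pi_i)(q_i^k-\psi_i)=(z_L^{k+1}-z_L^k)^T(z_S^{k+1}-\beta z_S^k)=O(\chi^k\beta^k).$$
Let $\hat z^k\in\mathcal L$ be $z^k$ minus its nearest solution. The vector $\hat z^{k+1}-\chi\hat z^k$ has large part $O(\chi^k)$ and small part $O(\beta^k)$. Applying (2) to it yields
$$\sum_{i\in J}u_i^k(p_i^k-\chi)(q_i^k-\chi)\ge-C\chi^k\beta^k.$$
Moreover, $(p_i^k-\pi_i)+(q_i^k-\psi_i)=f_i^k$, and $u_i^k(f_i^k)^2=O(\gamma^k)$ by (4). Consequently
$$\sum_iu_i^k\left[(p_i^k-\pi_i)^2+(q_i^k-\psi_i)^2\right]=O(\beta^k\sigma^{2k}).$$

Fix $i$. Put $s_k=\sqrt{u_i^k/(\pi_i\psi_i)^k}$ and $\delta_k=|p_i^k-\pi_i|+|q_i^k-\psi_i|$. Then
$$|s_{k+1}-s_k|\le Cs_k\delta_k=O\big((\sigma/\omega_i)^k\big),$$
so $s_k$ converges at this rate. If its limit is zero, place $i$ in $T$. Otherwise $\delta_k=O((\sigma/\omega_i)^k)$, and the convergent products $\prod_k p_i^k/\pi_i$ and $\prod_kq_i^k/\psi_i$ give (7). ∎

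By (5), $H\neq\emptyset$. **We now suppose that $T\ne\emptyset$ and seek a contradiction.** Put
$$g_k=\sum_{i\in T}u_i^k>0,\qquad t_k=\sqrt{g_k/\beta^k}=O(\sigma^k),\qquad t_k^*=\sup_{j\ge k}t_j,\qquad \Gamma=\limsup_{k\to\infty} g_k^{1/k}<\beta.$$

### 4.2 *A reference sequence*

For $y=(y_{i,1},y_{i,2})_{i\in H}$ define
$$E_k(y)=\big(a_i\pi_i^k(1+y_{i,1}),\ a_i'\psi_i^k(1+y_{i,2})\big)_{i\in H},\qquad (Ay)_i=\pi_iy_{i,1}+\psi_iy_{i,2}.$$
Thus $z_H^k=(x_H^k,w_H^k)=E_k(y^k)$. For vectors with one or two entries for each $i\in H$, let $\|\cdot\|_k$ be the maximum norm in which the entries of index $i$ have weight $\omega_i^k$. These norms are nondecreasing in $k$.

For a geometrically decaying sequence $\mathbf y=(y^k)$ and large $k$, put
$$R_k(\mathbf y)_i=-\sum_{j\ge k}\left(\pi_i\frac{y_{i,1}^j(y_{i,1}^{j+1}-y_{i,1}^j)}{1+y_{i,1}^j}+\psi_i\frac{y_{i,2}^j(y_{i,2}^{j+1}-y_{i,2}^j)}{1+y_{i,2}^j}\right).$$
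Call a sequence *small* if $\|y^k\|_k=O(\sigma^k)$. The summand vanishes to second order at zero. Hence any two small sequences satisfy, for large $k$,
$$\|R_k(\mathbf y)-R_k(\tilde{\mathbf y})\|_k\le C\sigma^k\sup_{j\ge k}\|y^j-\tilde y^j\|_j. \tag{8}$$

Substituting (7) in (4) and summing from $k$ to infinity gives $Ay^k=R_k(\mathbf y)-\sum_{j\ge k}f_H^j$. Since $\eta_j\le Cg_j$, we have for $i\in H$
$$\omega_i^jf_i^j\le C\sqrt{\eta_j/\beta^j}\,(\eta_j/u_i^j)^{\kappa-1/2}\le Ct_j(\gamma/\beta)^{(\kappa-1/2)j}.$$
The sequence in (7) therefore satisfies
$$\|Ay^k-R_k(\mathbf y)\|_k=o(t_k^*). \tag{9}$$

We compare it with points at which the pairs in $T$ are exactly complementary. Let
$$\mathcal K=\{z_H:\ z\in\mathcal F,\ x_T\ge0,\ w_T\ge0,\ x_T^Tw_T=0\}.$$
Prescribing, for each $i\in T$, which of $x_i$ and $w_i$ vanishes expresses $\mathcal K$ as a finite union of polyhedra, which we call *pieces*. The next lemma is an instance of Minty's parametrization [13].

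**Lemma 4.3:** *For every $k$ and $s\in\mathbb R^H$ there is a unique $y=\Phi_k(s)$ with $E_k(y)\in\mathcal K$ and $Ay=s$. Moreover,*
$$\|\Phi_k(s)-\Phi_k(\tilde s)\|_k\le C\|s-\tilde s\|_k,\qquad \|y^k-\Phi_k(s)\|_k\le C\big(\|Ay^k-s\|_k+t_k\big). \tag{10}$$

**Proof:** In terms of $z_H=E_k(y)$, the equation $Ay=s$ reads $w_i=c_i'-c_ix_i$ for $i\in H$, with $c_i>0$. The required conditions are thus the optimality conditions of
$$\min\Big\{\tfrac12x^TGx+r^Tx+\sum_{i\in H}\big(\tfrac12c_ix_i^2-c_i'x_i\big):\ Mx=b,\ x_T\ge0\Big\}.$$
This problem is feasible. On its feasible set, convexity gives $\frac12x^TGx+r^Tx\ge\text{const}+(w_H^0)^Tx_H$, so its objective is bounded below. A quadratic function bounded below on a nonempty polyhedron attains its minimum [7]. This proves existence.

Let $z,\tilde z\in\mathcal F$ be nonnegative on $T$, with $\tilde x_T^T\tilde w_T=0$. Write $z_H=E_k(y)$, $\tilde z_H=E_k(\tilde y)$ and $d=y-\tilde y$. By (2),
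$$0\le(x-\tilde x)^T(w-\tilde w)\le\beta^k\sum_{i\in H}a_ia_i'\omega_i^{2k}d_{i,1}d_{i,2}+x_T^Tw_T.$$
Substituting $2\pi_i\psi_id_{i,1}d_{i,2}=(Ad)_i^2-\pi_i^2d_{i,1}^2-\psi_i^2d_{i,2}^2$, we obtain
$$\|d\|_k^2\le C\big(\|Ad\|_k^2+\beta^{-k}x_T^Tw_T\big).$$
This proves uniqueness and both inequalities. ∎

A *Dirichlet sequence* is one that, for all large $k$, equals an absolutely convergent sum $s^k=\sum_\tau s_\tau\tau^k$. Its *bases*, the $\tau$ with $s_\tau\ne0$, must be positive, and only finitely many may exceed any given positive number. Its *majorant* is $[s]^k=\sum_\tau|s_\tau|\tau^k$. We identify sequences that agree for large $k$, and we treat vectors entrywise.

We use three elementary facts.

- A nonzero Dirichlet sequence is asymptotic to its term with the largest base. In particular, it has a constant sign for large $k$ and cannot decay faster than every exponential.
- Dirichlet sequences form a field. To invert one, factor out its leading term and use a geometric series. They are closed under shifts, and under tail sums when all bases are less than 1.
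- Majorants are subadditive and submultiplicative, and they commute with shifts and tail sums.

**Lemma 4.4:** *There are a small Dirichlet sequence $\bar{\mathbf y}$ and a piece $\mathcal P$ such that, for large $k$,*
$$E_k(\bar y^k)\in\mathcal P,\qquad A\bar y^k=R_k(\bar{\mathbf y}).$$
*For $i\in H\setminus J$, all bases of $\bar y_{i,1}^k$ and $\bar y_{i,2}^k$ are at most $\chi$.*

**Proof:** *Step 1: the pieces.* By Lemma 4.3, $A\circ E_k^{-1}$ is injective on each piece, hence on its affine hull. The images of the pieces are closed and cover $\mathbb R^H$. So the images of the pieces of dimension $|H|$ already cover it.

For such a piece $\mathcal P$, let $\Phi_k^{\mathcal P}(s)$ be the unique $y$ with $E_k(y)\in\operatorname{aff}\mathcal P$ and $Ay=s$. By Cramer's rule, this affine map has Dirichlet coefficients. It agrees with $\Phi_k$ on a nonempty open set, so it satisfies the first bound in (10).

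If $(s^k)$ is a Dirichlet sequence, then each constraint of $\mathcal P$, evaluated at $E_k(\Phi_k^{\mathcal P}(s^k))$, is eventually true or eventually false. Hence one piece satisfies $\Phi_k(s^k)=\Phi_k^{\mathcal P}(s^k)$ and $E_k(\Phi_k(s^k))\in\mathcal P$ for all large $k$.

*Step 2: choice of a piece.* Define $\mathbf y_{(0)}=0$ and $y_{(l+1)}^k=\Phi_k(R_k(\mathbf y_{(l)}))$. The second bound in (10) shows that $\mathbf y_{(1)}$ is small. By Step 1, (8), (10) and induction, every $\mathbf y_{(l)}$ is a small Dirichlet sequence, and
$$\|y_{(l+1)}^k-y_{(l)}^k\|_k=O(\sigma^{(l+1)k}),$$
with constants depending on $l$. One piece $\mathcal P$ is used to form $\mathbf y_{(l+1)}$ for all $l$ in an infinite set $\Lambda$. Put $\Theta(\mathbf y)^k=\Phi_k^{\mathcal P}(R_k(\mathbf y))$. Comparing $\Theta(0)$ with $\Theta(\mathbf y_{(l)})=\mathbf y_{(l+1)}$ for some $l\in\Lambda$ shows that $\Theta(0)$ is small.

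*Step 3: a fixed point of $\Theta$.* For a small Dirichlet sequence and a large $k_0$, put $|\mathbf y|=\|[y]^{k_0}\|_{k_0}$. Smallness bounds the bases, so $\|[y]^j\|_j\le|\mathbf y|\sigma^{j-k_0}$ for $j\ge k_0$. In the weighted coordinates, the matrix of $\Phi_k^{\mathcal P}$ is bounded. Its bases are thus at most 1, and its majorant is bounded for large $k$. Expanding the denominators in $R_k$ as geometric series, we get
$$|\Theta(\mathbf y)-\Theta(\tilde{\mathbf y})|\le C\max\{|\mathbf y|,|\tilde{\mathbf y}|\}\,|\mathbf y-\tilde{\mathbf y}|\qquad\text{if }|\mathbf y|,|\tilde{\mathbf y}|\le\tfrac12,$$
with $C$ independent of $k_0$.

Since $|\Theta(0)|\to0$ as $k_0\to\infty$, the map $\Theta$ is, for large $k_0$, a contraction of the ball of radius $2|\Theta(0)|$. Its iterates from $0$ therefore converge to an absolutely convergent sum $\bar{\mathbf y}$. By (8), the iterates numbered $l$ and $l+1$ differ only in terms with base at most $\sigma^{l+1}$. So $\bar{\mathbf y}$ is a small Dirichlet sequence, and $\Theta(\bar{\mathbf y})=\bar{\mathbf y}$.

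For $l\in\Lambda$, put $D_k=\sup_{j\ge k}\|\bar y^j-y_{(l+1)}^j\|_j$. By (8) and Step 2, $D_k\le C\sigma^kD_k+O(\sigma^{lk})$, so $D_k=O(\sigma^{lk})$. The slack of each inequality of $\mathcal P$ at $E_k(\bar y^k)$ is thus bounded below by $-O(\sigma^{lk})$ for arbitrarily large $l$. Being a Dirichlet sequence, it is eventually nonnegative. Hence $E_k(\bar y^k)\in\mathcal P$ for large $k$.

*Step 4: the bases.* Suppose that the largest base $\tau$ occurring in the entries of $\bar{\mathbf y}$ with $i\in H\setminus J$ exceeds $\chi$. Note that $\tau<1$. Let $c_{i,1},c_{i,2}$ be its coefficients in these entries. Since $R_k(\bar{\mathbf y})_i=O(\tau^{2k})$, we have $\pi_ic_{i,1}+\psi_ic_{i,2}=0$.

The coefficient vectors of $\tau^k$ and $(\beta\tau)^k$ in $E_k(\bar y^k)$ are parallel to $\operatorname{aff}\mathcal P$. They extend to vectors $z,\tilde z\in\mathcal L$ that vanish in the coordinates prescribed by $\mathcal P$. As $\tau>\chi>\beta$, only large coordinates of $z_H$ can be nonzero. Hence $x^Tw=0$, and so $Gx=0$. Now (2) gives
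$$0=x^T\tilde w+\tilde x^Tw=\sum_{i\in H\setminus J}a_ia_i'c_{i,1}c_{i,2}<0,$$
a contradiction. ∎

**Lemma 4.5:** *We have $\|y^k-\bar y^k\|_k=O(t_k^*)$ and $\|A(y^k-\bar y^k)\|_k=o(t_k^*)$.*

**Proof:** Let $D_k=\sup_{j\ge k}\|y^j-\bar y^j\|_j$. By (8) and (9),
$$\|A(y^k-\bar y^k)\|_k\le C\sigma^kD_k+o(t_k^*).$$
Since $\bar y^k=\Phi_k(A\bar y^k)$, (10) yields $D_k\le C(\sigma^kD_k+t_k^*)$. Both claims follow. ∎

### 4.3 *A rescaled limit*

Define $\bar z^k\in\mathbb R^{2n}$ by $\bar z_H^k=E_k(\bar y^k)$ and $\bar z_T^k=0$. We magnify $z^k-\bar z^k$ along a subsequence on which
$$t_k^*=t_k,\qquad g_k^{1/k}\to\Gamma,\qquad\limsup\frac{g_{k+1}}{g_k}\le\Gamma. \tag{11}$$
To find one, choose $\Gamma_l\in(\Gamma,\beta)$ tending to $\Gamma$, and $j_l\to\infty$ with $g_{j_l}^{1/j_l}\to\Gamma$. Let $k_l$ maximize $g_k/\Gamma_l^k$ over $k\ge j_l$. Then $g_{k_l+j}\le\Gamma_l^jg_{k_l}$ for all $j\ge0$, and $g_{k_l}^{1/k_l}\ge\min\{g_{j_l}^{1/j_l},\Gamma_l\}$. This gives (11).

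We assign to $x_i$ and $w_i$ scales $d_{i,1}^k$ and $d_{i,2}^k$ whose product is $g_k$. For $i\in H$, take
$$d_{i,1}^k=\sqrt{g_k(\pi_i/\psi_i)^k},\qquad d_{i,2}^k=\sqrt{g_k(\psi_i/\pi_i)^k}.$$
For $i\in T$, take any scales with this product such that $x_i^k\le d_{i,1}^k\le C\pi_i^k$ and $w_i^k\le d_{i,2}^k\le C\psi_i^k$. They exist by Lemma 4.1, because $u_i^k\le g_k=O((\pi_i\psi_i)^k)$.

By Lemma 4.5 and the boundedness of $p^k$ and $q^k$, we may refine the subsequence so that
$$(d_{i,1}^k)^{1/k}\to\rho_{i,1},\quad (d_{i,2}^k)^{1/k}\to\rho_{i,2},\quad (p^k,q^k)\to(p,q),\quad\frac{z^{k+j}-\bar z^{k+j}}{d^k}\to Z^j=(X^j,W^j)$$
for $j=0,1$. We call $\rho_{i,1}$ and $\rho_{i,2}$ the *rates* of the two coordinates. Since $\Gamma<\pi_i\psi_i$, they satisfy
$$\rho_{i,1}\le\pi_i,\qquad\rho_{i,2}\le\psi_i,\qquad\rho_{i,1}\rho_{i,2}=\Gamma,\qquad\rho_{i,1}+\rho_{i,2}<2\chi. \tag{12}$$

For $i\in T$ put $\mu_i=X_i^0W_i^0\ge0$. Then $X_i^1=p_iX_i^0$, $W_i^1=q_iW_i^0$, and
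$$p_i+q_i\ge2\chi,\qquad\sum_{i\in T}\mu_i=1,\qquad\sum_{i\in T}\mu_ip_iq_i\le\Gamma. \tag{13}$$
For $i\in H$, the second part of Lemma 4.5 gives
$$W_i^j=-c_i(\psi_i/\pi_i)^jX_i^j\quad(j=0,1),\qquad c_i=\frac{a_i'\pi_i}{a_i\psi_i}>0. \tag{14}$$

Let $\Pi_\rho$ be the projection onto the coordinates of rate $\rho$. Call $\rho$ *free* if $\rho\ne1$ and $\rho$ is not a base of any coordinate of $\bar z^k$ whose rate is at most $\rho$.

**Lemma 4.6:** *There is a subspace $\mathcal L_\infty\subset\mathbb R^{2n}$, on which $X^TW\ge0$, such that $\Pi_\rho(Z^1-\rho Z^0)\in\mathcal L_\infty$ for every $\rho$. If $\rho$ is free, then $\Pi_\rho Z^0$ and $\Pi_\rho Z^1$ also lie in $\mathcal L_\infty$.*

**Proof:** Write $\mathcal L=\ker U$, with $U\in\mathbb R^{n\times2n}$. Along a further subsequence, the same $n$ columns of $U\operatorname{diag}(d^k)$ have the largest absolute determinant. After row operations, these pivot columns of $U$ form the identity. Divide each row of $U\operatorname{diag}(d^k)$ by the scale of its pivot. By Cramer's rule, all resulting entries lie in $[-1,1]$, so we may assume that these matrices converge to some $\hat U$.

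Let $\mathcal L_\infty=\ker\hat U$. Fixing the nonpivot coordinates shows that each vector of $\mathcal L_\infty$ is a limit of vectors $z/d^k$ with $z\in\mathcal L$. Since $d_{i,1}^kd_{i,2}^k$ does not depend on $i$, (2) gives $X^TW\ge0$ on $\mathcal L_\infty$.

Consider a row $U_l$ whose pivot has scale $\delta_k$ and rate $\rho$. The bound on the entries shows that $U_l$ involves only coordinates of rate at most $\rho$. The row $\hat U_l$ involves only coordinates of rate exactly $\rho$. The sequence
$$s^k=U_l(z^k-\bar z^k)=U_lz^\circ-U_l\bar z^k$$
is a Dirichlet sequence, and $\hat U_lZ^j=\lim s^{k+j}/\delta_k$.

If $s^k$ is eventually zero, both limits vanish. Otherwise, let $\tau$ be its largest base. Then $\hat U_lZ^1=\tau\hat U_lZ^0$. If these numbers are nonzero, taking $k$th roots gives $\tau=\rho$, and then $\rho$ is not free. This proves both assertions. ∎

### 4.4 *The main theorem*

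**Theorem 4.1:** *For every $\alpha$-saturated sequence there are $a_i,a_i'>0$ such that*
$$x_i^k=a_i\pi_i^k\big(1+O(\sigma^k)\big),\qquad w_i^k=a_i'\psi_i^k\big(1+O(\sigma^k)\big)\qquad(i=1,\dots,n).$$
*In particular, the sequence converges to a maximally complementary solution. For some $K>0$, its duality gap is asymptotic to $K\beta^k$ if $J=\emptyset$, and to $K\chi^{2k}$ otherwise.*

**Proof:** By Lemma 4.2, it remains to contradict the assumption $T\ne\emptyset$.

*Case 1: $\Gamma=0$.* The rate $0$ is free, and all coordinates with index in $H$ have this rate. Let $\delta\in(0,1)$ be smaller than every positive rate. Let $\tilde\rho$ be the vector of rates with each $0$ replaced by $\delta$. By Lemma 4.6, $Z^1-\tilde\rho Z^0\in\mathcal L_\infty$. We evaluate $X^TW$ at this vector.

If $i\in T$ and $\mu_i>0$, then (13) shows that one of $p_i,q_i$ is zero and the other is at least $2\chi=1+\beta$. So $i$ contributes at most $-\beta\delta\mu_i$. By (14), an index $i\in H$ contributes
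$$-c_i\big(X_i^1-\delta X_i^0\big)\big((\psi_i/\pi_i)X_i^1-\delta X_i^0\big)\le C\delta^2,$$
as one sees by maximizing over $X_i^1$. Thus $0\le-\beta\delta+C\delta^2$, which is false for small $\delta$.

*Case 2: $\Gamma>0$.* Group the indices according to their unordered pair of rates. Let $I$ be a group with rates $\rho\ge\rho'$. Write $\sum'$ for summation over $I\cap T$, and suppose that $\sum'\mu_i>0$. Exchange the names of $x_i$ and $w_i$ where necessary, so that the first has rate $\rho$.

Restricting all vectors to $I$, put
$$X=X^0,\quad W=W^0,\quad \hat X=X^1/\rho,\quad\hat W=W^1/\rho',\quad P_i=p_i/\rho,\quad Q_i=q_i/\rho'.$$
For $i\in I\cap H$, (14) takes the form $W_i=-c_iX_i$ and $\hat W_i=-c_i\hat X_i$, with some $c_i>0$. Lemma 4.6 gives $(\hat X-X)^T(\hat W-W)\ge0$, and the terms of this sum with $i\in H$ are nonpositive. Therefore
$${\sum}'\mu_i(P_iQ_i-1)\ge\Sigma_1+\Sigma_2,\qquad \Sigma_1={\sum}'\mu_i(P_i-1),\quad\Sigma_2={\sum}'\mu_i(Q_i-1). \tag{15}$$
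We claim that $\Sigma_1+\Sigma_2>0$. Note that $\rho'<\chi$ by (12).

First let $\rho\le\chi$. By (13), $\chi(P_i+Q_i-2)\ge(\chi-\rho')Q_i\ge0$. Then (15) gives $\sum'\mu_iP_iQ_i>0$. Hence $\mu_iQ_i>0$ for some $i\in I\cap T$, and the claim follows.

Now let $\rho>\chi$. By (12) and (13),
$$\rho\Sigma_1+\rho'\Sigma_2\ge(2\chi-\rho-\rho'){\sum}'\mu_i>0.$$
It thus suffices to show that $\Sigma_1=0$, or $\Sigma_2=0$, or $\Sigma_1=\Sigma_2$. If $(X',0)$ and $(0,W')$ lie in $\mathcal L_\infty$, then $X'$ and $W'$ are orthogonal, because $(X',\pm W')\in\mathcal L_\infty$. To decide which rates are free, we use Lemma 4.4, which gives the following table for the coordinates with index in $H$.

| Coordinate | Rate | Possible bases in $\bar z^k$ |
|---|---|---|
| large | $\sqrt{\Gamma/\beta}$ | $1$, or at most $\chi$ |
| index in $J$ | $\sqrt\Gamma$ | at most $\chi$ |
| small | $\sqrt{\Gamma\beta}$ | $\beta$, or at most $\beta\chi$ |

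There are three possibilities.

- Suppose that $I\cap H=\emptyset$ and $\rho<1$. Every rate in $(\chi,1)$ is free, so $\Sigma_2=X^T(\hat W-W)=0$.
- Suppose that $I\cap H=\emptyset$ and $\rho=1$. Then $\rho'=\Gamma$ is smaller than all rates in the table, so it is free. Hence $\Sigma_1=W^T(\hat X-X)=0$.
- Suppose that $I\cap H\ne\emptyset$. Since $\sqrt\Gamma<\chi$, we have $\rho=\sqrt{\Gamma/\beta}\in(\chi,1)$ and $\rho'=\sqrt{\Gamma\beta}\in(\beta\chi,\beta)$. By the table, both rates are free. Hence $\hat X^TW=X^T\hat W=0$. The terms with $i\in H$ are the same in these two sums, so $\Sigma_1=\Sigma_2$.

This proves the claim. As $\rho\rho'=\Gamma$, (15) now gives $\sum'\mu_ip_iq_i>\Gamma\sum'\mu_i$. Summing over the groups contradicts (13). ∎

Applying the theorem to the sequences (a) and (b) of Section 3 gives the following two results. It applies in the same way to the sequences (c).

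**Corollary 4.1:** *Let $\frac12<\vartheta<1$. Every separated run of Figure 1 converges to a maximally complementary solution. The pair $(x_i^{k+1}/x_i^k,\ w_i^{k+1}/w_i^k)$ tends to $(1,\frac12)$, $(\frac12,1)$ or $(\frac34,\frac34)$ for $i$ in $B$, $N$ or $J$, respectively. As $\varepsilon\to0$, the number of iterations is*
$$\frac{\log(1/\varepsilon)}{\log2}+O(1)\quad\text{if }J=\emptyset,\qquad\qquad\frac{\log(1/\varepsilon)}{\log(16/9)}+O(1)\quad\text{if }J\ne\emptyset,$$
*where the bounded term depends on the run.*

**Corollary 4.2:** *Apply primal-dual affine scaling with a fixed step length $\alpha\in(0,1)$, from any strictly feasible point. Either some iterate is not strictly feasible, or the iterates converge to a maximally complementary solution. In the second case, the ratio of successive gaps tends to $1-\alpha$ if $J=\emptyset$, and to $(1-\alpha/2)^2$ otherwise.*

### 4.5 *The hypotheses*

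The threshold in Corollary 4.1 is sharp. By (3), $u_i^kf_i^k\ge\eta_k/4$. The derivation of (5) therefore shows that, for every $\vartheta$, a step with $v^k>e/\sqrt2$ satisfies
$$(x^{k+1})^Tw^{k+1}\ge\tfrac12(x^k)^Tw^k+\tfrac n4\eta_k. \tag{16}$$
If $\vartheta\le\frac12$, then $2^k(x^k)^Tw^k\to\infty$ on every infinite run. The iteration count in Corollary 4.1 then fails on every problem with $J=\emptyset$.

We next show that separated runs exist for every problem. We use the function $F(t)=t(1+h(t))=t^2/(2t-1)$, which increases on $[1,\infty)$ from $F(1)=1$.

**Theorem 4.2:** *Let $\frac12<\vartheta<1$. There is $\delta>0$, depending on $\vartheta$ and on the problem, such that the run from a strictly feasible $z^0$ is separated whenever, for some $\mu$,*
$$0<\eta_0\le\mu\le\delta,\qquad\|x^0w^0/\mu-e\|_\infty\le\delta.$$

**Proof:** Put $\gamma=1-\vartheta$ and $\mu_0=\bar\mu_0=\mu$. Define
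$$h_k=h(\mu_k/\eta_k),\quad \bar h_k=h(\bar\mu_k/\eta_k),\qquad\mu_{k+1}=\mu_k(1+h_k),\quad\bar\mu_{k+1}=\bar\mu_k(1+\bar h_k/2)^2.$$
The properties of $F$ give, by induction, $\eta_k\le\mu_k\le\bar\mu_k\le\mu$ and $\eta_k/\mu_k\le(2\gamma)^k$. Since $1+\bar h_k/2\le\frac34+\frac14(2\gamma)^k$, we also have $\bar\mu_k\le C\mu(9/16)^k$.

Let $D_k$ be the largest of the numbers $|\log(u_i^k/\mu_k)|$ for $i\notin J$ and $|\log(u_i^k/\bar\mu_k)|$ for $i\in J$. Suppose that $z^k>0$, that $D_k\le\frac14$ and that $\delta$ is small. Then $(v_i^k)^2>\frac34$. By Lemma 2.1, $z_S^k=O(\mu_k)$ and $z^k-z^*=O(\sqrt{\bar\mu_k})$ for the nearest solution $z^*$. It follows that the large coordinates are at least $1/C$, and that those with index in $J$ are at least $\sqrt{\bar\mu_k}/C$.

Using a fixed right inverse of the map $z\mapsto z_S$ from $\mathcal L$ onto its image, write $z^k-z^*=z'+z''$, where $z',z''\in\mathcal L$, $z'_S=0$ and $z''=O(\mu_k)$. Consider the trial direction $h_kz''+\frac12\bar h_kz'$. Divided by $z^k$, it equals

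- $h_k$ on the small coordinates,
- $O(\sqrt{\bar\mu_k})$ on the large coordinates,
- $\frac12\bar h_k+O(\mu_k/\sqrt{\bar\mu_k})$ on the coordinates with index in $J$.

Moreover, $h((v_i^k)^2)$ equals $h_k+O(D_k\eta_k/\mu_k)$ for $i\notin J$, and $\bar h_k+O(D_k\eta_k/\bar\mu_k)$ for $i\in J$.

Let $(\xi,\xi')$ be the true direction minus the trial direction, divided by $z^k$. By (2) and (3),
$$\sum_iu_i^k\big(\xi_i^2+(\xi_i')^2\big)\le\sum_iu_i^k(\xi_i+\xi_i')^2\le C\left(\mu_k\bar\mu_k+\frac{D_k^2\eta_k^2}{\mu_k}\right).$$
Hence $(\xi,\xi')=O(\sqrt{\bar\mu_k}+(2\gamma)^kD_k)$. If $D_k$ and $\mu$ are below a fixed small constant, then $z^{k+1}>0$ and
$$D_{k+1}\le\big(1+C(2\gamma)^k\big)D_k+C\sqrt\mu\,(3/4)^k.$$
Since $2\gamma<1$, this keeps $D_k$ below a constant multiple of $D_0+\sqrt\mu$. For small $\delta$ the induction therefore continues forever. ∎

The same proof, with $h\equiv-\alpha$, shows that the second alternative of Corollary 4.2 occurs for every problem and every $\alpha$.

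Finally, "separated" cannot be replaced by "infinite" in Corollary 4.1.

**Theorem 4.3:** *For every $\vartheta\in(0,1)$, Figure 1 has an infinite run on the problem $\min\{0:x_1+x_2=1,\ x\ge0\}$ whose duality gap tends to infinity.*

**Proof:** Here $w_1=w_2$ is the duality gap. Given $\eta$, the two entries $s,t$ of $v^2$ can be any positive numbers, and they determine the point. By (3), a step multiplies the gap by
$$q(s,t)=\frac{F(s)+F(t)}{s+t}.$$
After the step and the update of $\eta$, the entry $t$ becomes $s^+$ and the entry $s$ becomes $t^+$, where
$$s^+=\frac{q\,(t+F(t)-qt)}{1-\vartheta},\qquad t^+=\frac{q\,(s+t)}{1-\vartheta}-s^+.$$

Let $\mathcal R=\{(s,t):\frac12<s\le1,\ t\ge4,\ \frac54\le q\le2\}$. A *crossing* is a continuous path in $\mathcal R$ that joins $q=\frac54$ to $q=2$. For $t\ge4$ we have $t/2<F(t)<t$, so $q(1,t)<1$. Also, $q\to\infty$ as $s\downarrow\frac12$ with $t$ bounded. Thus every path in $\{t\ge4\}$ that joins $s=1$ to $s=\frac12$ contains a crossing. In particular, a crossing exists.

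On a crossing, $s^+>1$ at the end where $q=\frac54$, and $s^+<0$ at the end where $q=2$. On some subpath, $s^+$ therefore runs from $1$ to $\frac12$ within $[\frac12,1]$. There $t^+\ge\frac54(t+\frac12)-1\ge4$. So every crossing has a subpath whose image is a crossing.

Repeating this gives nested compact parameter intervals. A point common to all of them has its whole orbit in $\mathcal R$. This orbit is an infinite run, and its gap grows by a factor of at least $\frac54$ in each step. ∎

## 5. Comparison with numerical experiments

We compare the results with the iteration counts published in [20], where $\varepsilon=10^{-4}$. No new computer experiments were made. The decimal values below come from hand calculation and are not used in any proof.

### 5.1 *Examples with fixed size*

By (16), at least $\log_2((x^0)^Tw^0/\varepsilon)$ iterations are needed. In Example 5.2 of [20] the initial gap is about $63.86$, so at least 20 iterations are needed. This is the count reported for $\vartheta=0.7$ and $\vartheta=0.9$, for all three initial barrier parameters.

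**Comment 1:** In Example 5.1 of [20] the initial gap is about $2.97$, so at least 15 iterations are needed. The smaller counts in Tables 1–3 of [20] cannot come from the step (3) with $v>e/\sqrt2$.

### 5.2 *Example with variable size*

Example 5.3 of [20] consists of $m$ identical blocks of two variables, has $J=\emptyset$, and uses $\vartheta=0.9$ and $\eta_0=0.01$. For $k=0,\dots,8$, the quantity $2^k(x^k)^Tw^k/m$ takes the values
$$3,\quad3.05,\quad3.15,\quad3.29,\quad3.46,\quad3.62,\quad3.75,\quad3.85,\quad3.91,$$
and it then settles near $3.98$. Table 1 shows the counts predicted by Theorem 4.1 with $K=3.98\,m$.

**Table 1.** Predicted and published iteration counts

| $m$ | 10 | 25 | 50 | 100 | 250 | 500 | 600 | 750 |
|---|---|---|---|---|---|---|---|---|
| $\lceil\log_2(3.98\,m/\varepsilon)\rceil$ | 19 | 20 | 21 | 22 | 24 | 25 | 25 | 25 |
| Table 7 of [20] | 19 | 20 | 21 | 22 | 24 | 25 | 25 | 25 |

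**Comment 2:** All eight counts agree. The barrier parameter is divided by ten in each iteration, but the duality gap is asymptotically only halved.

## 6. Conclusion

For $\vartheta>1/2$, every separated run of the algorithm of [20] converges to a maximally complementary solution. Its asymptotic rate is $1/2$ or $9/16$, and depends only on whether a strictly complementary solution exists. Separation is needed because of the pole of the direction. For primal-dual affine scaling with a fixed step length, the analogous conclusion follows from strict feasibility alone.

Our proof uses the constant step length when it builds the exponential series of Section 4.2. We do not know which variable step lengths preserve maximal complementarity without a centrality condition.
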